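# Asymptotically Optimal Sequential Joint Detection and Estimation with the Best Possible Worst-Case Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian sequential procedures that select one of several hypotheses and estimate the parameter of the selected model. Reinhard, Fauß and Zoubir proposed a threshold rule for this problem and stated that it is asymptotically optimal. We show that, under their assumptions, its cost can exceed the optimum by a factor that grows polynomially in the cost coefficients. We give a randomized and a non-randomized rule that use the same posterior quantities and two additional running statistics. In every model and for all coefficients, their costs are at most 2 and 2.0344… times the optimum, respectively. If the posterior converges at the usual rates, both rules are asymptotically optimal whenever any procedure attains the pathwise lower bound on the cost. The data may be dependent, and the detection costs may grow exponentially faster than the estimation costs. Neither factor can be lowered by an asymptotically optimal rule based on these posterior quantities.

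## 1. Introduction

A receiver that decodes a symbol often needs the noise power as well, and a radar that detects a target must also locate it. When samples are costly, it is natural to collect them one at a time until both the decision and the estimate are reliable. The optimal stopping rule solves Bellman equations, which are hard to handle outside small state spaces. One therefore wants rules that look only at the current and past posterior distributions and provably lose little.

### 1.1. State-of-the-Art

Strictly optimal procedures are derived in [2], and the field is surveyed in [3]. Let $g_n$ be the posterior cost of stopping after $n$ samples. Reinhard, Fauß and Zoubir [1] studied the rule
$$\tau^\circ=\min\{n\ge0: g_n\le n+1\}.$$
Their main result [1, Theorem 2] states that $\tau^\circ$ is asymptotically optimal (AO) for conditionally independent and identically distributed (iid) data under six regularity assumptions. Its proof treats cost coefficients of a common order.

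The rule goes back to Bickel and Yahav [4]. They proved asymptotic optimality when the normalized cost $\bar g_n$ is such that $n\bar g_n$ has a positive finite limit and $\sup_n n\mathsf E\bar g_n<\infty$. Woodroofe [5] obtained a second-order refinement for conjugate exponential families. In [1], the moment condition is inferred from almost sure convergence. This step is not valid, and Section 5.1 shows that the statement itself fails.

A separate line of work gives non-asymptotic guarantees. Ma and Tzamos [6] stop a nonnegative supermartingale once the sum of its reciprocals passes a threshold. Their cost is within a factor 2 of the optimum, or $e/(e-1)$ for a random threshold, and both factors are tight. These rules are not AO even for a normal mean with a normal prior. We borrow their statistic, and Lemma 1 is a localized version of their estimates. Combining optimality on expected inputs with a worst-case bound is a theme of learning-augmented algorithms [7].

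### 1.2. Contributions and Outline

We obtain both kinds of guarantee with one rule and determine the exact price of doing so.

| Rule | Worst-case factor, non-randomized | Worst-case factor, randomized | AO |
|---|---|---|---|
| $\tau^\circ$ [1] | unbounded | – | not in general |
| Ma and Tzamos [6] | $2$ | $e/(e-1)$ | no |
| This work | $2.0344\ldots$ | $2$ | yes, as in Theorem 2 |

Theorem 1 gives the factors. Theorem 2 gives asymptotic optimality. For proportional coefficients, it replaces the Bickel–Yahav moment condition by one that is necessary and sufficient for attaining the pathwise bound. Theorem 3 shows that the factors are sharp and that some such condition is unavoidable.

Section 2 formulates the problem. Section 3 presents the procedures, Section 4 the lower bounds, and Section 5 three examples. The lemmas are proved in the appendices.

## 2. Problem Formulation

### 2.1. Notations and Assumptions

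The true hypothesis $H\in\{1,\dots,M\}$, $M\ge2$, has prior probabilities $\pi_m>0$. The parameter $\Theta$ is a real vector whose dimension may depend on $H$. The observations $X_1,X_2,\dots$ generate the filtration $(\mathcal F_n)$. A *model* is any joint law of these quantities.

Let $p_{m,n}=P(H=m\mid\mathcal F_n)$, and let $v_{m,n}\in[0,\infty]$ be the trace of the posterior covariance of $\Theta$ given $H=m$. We write $\mathsf E[Y;F]=\mathsf E[Y\mathbf 1_F]$ and use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0/0=0$.

Theorem 1 needs no assumptions. Theorem 2 uses two almost sure limits, which are the conclusions of Lemmas 2 and 1 in [1].

- **A1.** $n\,v_{H,n}\to V$, where $0<V<\infty$.
- **A2.** $K_i:=\liminf_n(-n^{-1}\log p_{i,n})\in(0,\infty]$ for all $i\ne H$.

In regular iid models, $V$ is the trace of the inverse Fisher information.

### 2.2. Reduction to an Optimal Stopping Problem

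A policy consists of a run-length $\tau$, a decision $\delta$ and an estimate $\hat\theta$. Its errors are
$$\alpha^m=P(\delta\ne m\mid H=m),\qquad \beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}\|\hat\theta-\Theta\|^2\mid H=m\big].$$
For coefficients $\lambda_m,\mu_m>0$, its cost is $\mathsf E\tau+\sum_m\pi_m(\lambda_m\alpha^m+\mu_m\beta^m)$. Put
$$d_{m,n}=\sum_{i\ne m}\lambda_ip_{i,n},\qquad e_{m,n}=\mu_mp_{m,n}v_{m,n},\qquad g_n=\min_m(d_{m,n}+e_{m,n}),\qquad Z_n=n+g_n .$$
We always use the minimizing hypothesis and the posterior mean under it. The cost is then $J(\tau)=\mathsf EZ_\tau$. Let $J^\star=\inf_\tau J(\tau)$. A rule is AO if $J(\tau)/J^\star\to1$.

The process $g_n$ is the infimum of the posterior expected losses of countably many fixed actions, since rational estimates suffice. It is therefore a $[0,\infty]$-valued supermartingale, and so is $p_{m,n}v_{m,n}$. With $g_\infty=0$ and $Z_\infty=\infty$, optional sampling gives
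$$\mathsf E[g_{\sigma'};F]\le\mathsf E[g_\sigma;F]\qquad\text{if }F\in\mathcal F_\sigma\text{ and }\sigma\le\sigma'\text{ on }F. \tag{1}$$

### 2.3. The Asymptotic Regime

We consider a sequence of coefficient vectors and a scale $a\to\infty$ with the following property.

- **A3.** For all $m$, we have $\lambda_m/a\to\infty$, $(\log\lambda_m)/a\to\ell_m<\infty$ and $\mu_m/a^2\to u_m<\infty$. If $\ell_i>0$, the lower limit in A2 is a limit.

The *proportional regime* is $(\lambda,\mu)=a^2(\bar\lambda,\bar\mu)$ with fixed positive vectors $\bar\lambda,\bar\mu$. A3 also allows exponentially large detection costs. Define
$$L=\max_{i\ne H}\frac{\ell_i}{K_i},\qquad W=u_HV,\qquad N=\max\{L,\sqrt W\},\qquad z=N+\frac WN .$$
By Lemma 2 below, $aN$ and $az$ are, to first order, the best run-length and cost for an observer who knows the whole sample path. We assume $\mathsf Ez>0$, which holds if some $u_m>0$.

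## 3. Asymptotically Optimal Procedures

Call a time $n$ *admissible* if
$$\min_m\Big\{d_{m,n}+\frac{e_{m,n}}{n+1}\Big\}\le1,$$
and let $t$ be the first admissible time. Admissibility implies $g_n\le n+1$. For constants $\rho\ge2$ and $\kappa>0$, define
$$\nu=\inf_{k\ge0}\lfloor\rho k+\kappa g_k\rfloor,\qquad Q_n=\sum_{k=\nu}^n\frac1{g_k},$$
with $Q_n=0$ for $n<\nu$. The event $\{\nu\le n\}$ depends only on $g_0,\dots,g_n$. Hence $\nu$ is a stopping time, and only a running minimum and a running sum have to be stored.

**Randomized rule $\tau_{\rm r}$.** Take $\rho=2$ and $\kappa=1/2$. Draw $U$ uniformly from $(0,1)$, independently of everything else. If $t<\nu$, stop at $t$. Otherwise, stop at the first $n$ with $Q_n\ge U$.

For the second rule, associate with each $\rho>2$ the constants
$$c=\rho-1,\qquad\kappa=c-1/c,\qquad y=2\sqrt{\rho\kappa},$$
and consider the equation
$$1-y=\sqrt{2(c-1)/c}. \tag{2}$$
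Its left side decreases and its right side increases in $\rho$. Its unique solution $\rho^\star=2.0344\ldots$ satisfies $(\rho-2)(2\rho+\sqrt2)^2=\rho-1$.

**Non-randomized rule $\tau_{\rm d}$.** Take $\rho=\rho^\star$ and the associated $c$ and $\kappa$. Stop at the first $n$ at which

- $cQ_n\ge1$, or
- $n$ is admissible and $(1-cQ_n)g_n\le c\nu$.

The last inequality holds automatically at admissible times $n<\nu$, so the rule does not look ahead.

### 3.1. A Guarantee for Every Model

**Theorem 1.** *For every model and all positive coefficients,*
$$J(\tau_{\rm r})\le2J^\star\qquad\text{and}\qquad J(\tau_{\rm d})\le\rho^\star J^\star .$$

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $\sigma,T,\xi$ be stopping times with $J(\sigma)<\infty$, and let $r>0$.*

*(a) If $Q_n<r$ for all $n<T$, then*
$$\mathsf E[Z_T;T\ge\sigma]\le\mathsf E[\sigma\vee\nu+(1+r)g_\sigma;\,T\ge\sigma].$$

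*(b) It holds that*
$$\mathsf E\Big[g_T\sum_{k=\xi}^T\frac1{g_k};\,T<\sigma\Big]\le\mathsf E[(\sigma-\xi)^+;\,\xi\le T].$$

*Proof of Theorem 1.* Fix $\sigma$ with $J(\sigma)<\infty$. By definition, $\nu\le\rho\sigma+\kappa g_\sigma$. Considering the cases $\nu\le\sigma$ and $\nu>\sigma$ gives
$$\sigma\vee\nu+(\rho-1)(\sigma-\nu)^+\le\rho\sigma+\kappa g_\sigma. \tag{3}$$

First let $T=\tau_{\rm r}$ and $B=\{t\ge\sigma\wedge\nu\}$. On $B^c$, we have $T=t<\sigma$, so $Z_T\le2t+1\le2\sigma$. On $B$, either $T\ge\sigma$ or $\nu\le T<\sigma$.

Given the data, the probability that $T=k$ is at most $\mathbf 1_{\{t\ge\nu\}}/g_k$ for each $k\ge\nu$. Therefore
$$\mathsf E[g_T;\nu\le T<\sigma]\le\mathsf E[(\sigma-\nu)^+;B].$$
Apply Lemma 1(a) conditionally on $U=r$ and average over $r$. Together with (3), this yields
$$\mathsf E[Z_T;B]\le\mathsf E\big[\sigma\vee\nu+\tfrac32g_\sigma+(\sigma-\nu)^+;B\big]\le2\,\mathsf E[Z_\sigma;B]. \tag{4}$$
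Thus $J(T)\le2J(\sigma)$.

Now let $T=\tau_{\rm d}$. On $\{T<\sigma\}$, either stopping condition implies
$$g_T\le c(\nu\wedge\sigma)+cQ_Tg_T .$$
For the second condition, this uses $g_T\le T+1\le\sigma$. Lemma 1, with $r=1/c$ and $\xi=\nu$, gives
$$J(T)\le\mathsf E[\sigma+c(\nu\wedge\sigma);T<\sigma]+c\,\mathsf E(\sigma-\nu)^++\mathsf E[\sigma\vee\nu+(1+1/c)g_\sigma;T\ge\sigma].$$
On $\{T<\sigma\}$, the integrands add up to $\rho\sigma$. On $\{T\ge\sigma\}$, their sum is at most $\rho Z_\sigma$, by (3) and $\kappa+1+1/c=\rho$. ∎

The guarantee extends to the individual error levels by a separation argument of the kind used in [8].

**Corollary 1.** *Let a policy have a finite performance vector $x=(\mathsf E\tau,\alpha^1,\dots,\alpha^M,\beta^1,\dots,\beta^M)$, and let $\varepsilon>0$. Then $\tau_{\rm r}$, with coefficients drawn from a suitable finitely supported distribution, has performance at most $2x+\varepsilon$ in every component.*

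*Proof.* Let $\mathcal K$ consist of the vectors that dominate a convex combination of performance vectors of $\tau_{\rm r}$. If $2x$ is not in its closure, some $w\ge0$ satisfies $\inf_{x'\in\mathcal K}w^\top x'>2w^\top x$. Since $\mathcal K$ contains only nonnegative vectors, we may increase $w$ slightly to make it strictly positive. After normalizing its first entry, $w$ defines coefficients for which Theorem 1 is violated. ∎

### 3.2. Asymptotic Optimality

The next theorem uses the following condition.

- **(U)** For every $\varepsilon>0$, there are stopping times $\sigma$, one for each member of the sequence, such that $\{\sigma/a\}$ is uniformly integrable and $\limsup\mathsf Eg_\sigma/a\le\varepsilon$.

To verify (U), one may use any tests and estimators, however inefficient. The Bickel–Yahav condition implies (U) with the fixed sample sizes $\sigma=\lceil Ra\rceil$ and large $R$.

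**Theorem 2.** *Assume A1–A3. Then $\liminf J^\star/a\ge\mathsf Ez$, and the following statements are equivalent:*

1. *$J^\star/a\to\mathsf Ez<\infty$.*
2. *$J(\tau_{\rm r})/a\to\mathsf Ez<\infty$.*
3. *$J(\tau_{\rm d})/a\to\mathsf Ez<\infty$.*

*They hold under (U), and then both rules are AO. In the proportional regime, with $a\to\infty$ through the reals, they are equivalent to (U) holding along every sequence.*

We first record the behavior along sample paths. The proof is in Appendix B.

**Lemma 2.** *Under A1–A3, the following holds almost surely.*

*(a) $\liminf\,\inf_nZ_n/a\ge z$. For any times $n=n(a)$, $Z_n/a\to z$ implies $n/a\to N$.*

*(b) $t/a\to N$ and $Z_t/a\to z$.*

*(c) On $\{N>0\}$, eventually $t<\nu$ for the randomized rule.*

*(d) On $\{N>0\}$, $\tau_{\rm d}/a\to N$, $Z_{\tau_{\rm d}}/a\to z$, and eventually $cQ_{\tau_{\rm d}}\le3/4$.*

*Proof of Theorem 2.* The lower bound follows from Lemma 2(a) and Fatou's lemma. Hence Statements 2 and 3 each imply Statement 1.

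*Statement 1 implies Statements 2 and 3.* Choose stopping times $s$ with $J(s)\le J^\star+1$. By Lemma 2(a) and dominated convergence, $\mathsf E(z-Z_s/a)^+\to0$. Since the means converge, $Z_s/a\to z$ in $L^1$. In particular, $\{s/a\}$ is uniformly integrable. It suffices to argue along subsequences on which the convergence is almost sure, so that $s/a\to N$.

Fix $\varepsilon>0$ and put $\sigma=s+\lceil\varepsilon a\rceil$. Then $\sigma/a\to N+\varepsilon$, and (1) gives $\limsup J(\sigma)/a\le\mathsf Ez+\varepsilon$. For each of our two rules $T$, we construct events $B$ such that

- (i) $\mathbf 1_B\to0$ almost surely on $\{N>0\}$;
- (ii) on $B^c$, the time $T$ is admissible and $T<\sigma$;
- (iii) $\mathsf E[Z_T;B]\le7\,\mathsf E[Z_\sigma;B]$.

For $\tau_{\rm r}$, take $B=\{t\ge\sigma\wedge\nu\}$ and use (4) and Lemma 2(b),(c).

For $\tau_{\rm d}$, let $\xi$ be the first $n$ with $cQ_n>3/4$, and take $B=\{T\ge\sigma\}\cup\{\xi\le T\}$. Property (i) follows from Lemma 2(d), and (ii) from the definition of the rule. By Lemma 1(a) and (3),
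$$\mathsf E[Z_T;T\ge\sigma]\le\rho\,\mathsf E[Z_\sigma;T\ge\sigma].$$
On $\{\xi\le T<\sigma\}$, either $T$ is admissible or $c\sum_{k=\xi}^T1/g_k\ge1/4$. In both cases,
$$Z_T\le2\sigma+4c\,g_T\sum_{k=\xi}^T\frac1{g_k}.$$
Lemma 1(b) now gives (iii), because $\rho+4c<7$.

By (i), Lemma 2(a) and Fatou's lemma,
$$\liminf\mathsf E[Z_\sigma;B^c]/a\ge\mathsf E[z;N>0]=\mathsf Ez.$$
Consequently, $\limsup\mathsf E[Z_\sigma;B]/a\le\varepsilon$.

By (ii), the variables $\mathbf 1_{B^c}Z_T/a$ are bounded by $2\sigma/a$, so they are uniformly integrable. Their upper limit is at most $z$ on $\{N>0\}$, by Lemma 2, and at most $2\varepsilon$ on $\{N=0\}$. With (iii), we obtain $\limsup J(T)/a\le\mathsf Ez+9\varepsilon$. Now let $\varepsilon\downarrow0$.

*Sufficiency of (U).* Take $\sigma$ from (U). Then $J^\star=O(a)$, so $\mathsf Ez<\infty$. Considering the cases $t\le\sigma$ and $t>\sigma$ gives
$$Z_{t\wedge\sigma}\le\min\{Z_t,2\sigma+1\}+g_\sigma .$$
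Uniform integrability and Lemma 2(b) yield $\limsup J^\star/a\le\mathsf Ez+\varepsilon$.

*Necessity in the proportional regime.* Let $\sigma$ be within 1 of optimal for the problem with scale $Ra$. The first step above shows that $\{\sigma/a\}$ is uniformly integrable along every sequence. The terminal cost at scale $a$ is $R^{-2}$ times that at scale $Ra$. Hence $\limsup\mathsf Eg_\sigma/a\le\mathsf Ez/R$, and $R$ is arbitrary. ∎

## 4. Optimality of the Factors

A *plug-in rule* assigns to each coefficient vector a stopping rule, the same for all models, whose decision at time $n$ depends only on $(d_{m,k},e_{m,k})_{m\le M,\,k\le n}$. A randomized plug-in rule may also use an independent random variable. The rules $\tau^\circ$, $\tau_{\rm r}$, $\tau_{\rm d}$ and those of [6] are of this type.

Throughout this section, $\lambda_m=\mu_m=A=a^2$. In the *reference model*, $\Theta$ is standard normal and $X_n=(H,\Theta+\text{standard normal noise})$. There $g_n=A/(n+1)$ and $J^\star\sim2a$. This model satisfies A1, A2 and (U).

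**Theorem 3.** *Suppose that a plug-in rule is AO in the reference model and, for all large $a$, has cost at most $\rho J^\star$ in every model.*

1. *Then $\rho\ge2$.*
2. *If the rule is non-randomized, then $\rho\ge\rho^\star$.*

*Moreover, no plug-in rule is AO in all models that satisfy A1 and A2.*

The hard models come from the following lemma, which is proved in Appendix C.

**Lemma 3.** *For each $m$, let the law of a $[0,1]$-valued supermartingale $(Y_n)$ with $Y_0=1$ be given. There is a model in which $X_1$ reveals $H$ and, given $H=m$, the process $Y_n=v_{m,n}$ has this law. In this model, $g_n=AY_n$, and a plug-in rule sees only $H$ and $(Y_n)$.*

*Proof of Theorem 3.* Call $Y_n=1/(n+1)$ the reference path. On this path, asymptotic optimality forces $\tau/a\to1$ in probability.

*Statement 1.* Follow the reference path, but set $Y_n=0$ from time $\lceil(1+\varepsilon)a\rceil$ on. The rule still pays at least $(2-o(1))a$, whereas $J^\star\le(1+\varepsilon)a+1$. Hence $\rho\ge2$.

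*Statement 2.* Suppose that the guarantee holds for some $\rho\in(2,\rho^\star)$, with associated constants $c,\kappa,y$. For each large $a$, there is an $m$ such that the guarantee holds conditionally on $H=m$, for every law of $Y$ and every competitor $\sigma\ge1$. Otherwise, the violating laws and competitors could be combined into one violating model. We condition on this $m$, so that the rule is a deterministic function of the path.

Let $n_0\sim a$ be its stopping time on the reference path. Put
$$s=\lceil a\sqrt{\kappa/\rho}\,\rceil<n_0,\qquad\vartheta=1-1/s .$$
For $s<n\le n_0$, consider the path that agrees with the reference path before time $n$ and equals 1 from then on. Write the stopping time on this path as $n+k_nA$, where $k_n\in[0,\infty]$. Define
$$h_n=(1-ck_n)^+,\qquad I_j=\sum_{s<n\le j}h_n/n^2 .$$

*Allowing a jump at time $n$* means that $Y_{n-1}=1/n$ moves to 1 with probability $n^{-2}$, and to $1/(n+1)$ otherwise. This is a martingale step. If jumps are allowed only after time $s$, the probability of no jump is at least $\vartheta$.

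For the first family of laws, fix $j\in(s,n_0]$ and allow jumps at all $n\in(s,j)$. If none occurs, let $Y_j$ be 1 with probability $1/j$ and 0 otherwise. From time $s$ on, the values 0 and 1 are absorbing, so $Y$ is a bounded martingale and $\mathsf Eg_\tau=g_s=A/(s+1)$. Comparison with the constant stopping time $s$ gives
$$\vartheta\Big(j+A\sum_{s<n<j}\frac{k_n}{n^2}+A\frac{k_j}j\Big)\le\mathsf E\tau\le\rho s+cg_s .$$
Insert $ck_n\ge1-h_n$ and $\sum_{s<n<j}n^{-2}+1/j\ge1/(s+1)$. Since $I_{j-1}+h_j/j=jI_j-(j-1)I_{j-1}$, this yields
$$A\big(jI_j-(j-1)I_{j-1}\big)\ge c(j-w),\qquad w=\frac{\rho s+cg_s}\vartheta-\frac{g_s}c .$$
Here $w/a\to y\in(\sqrt{\kappa/\rho},1)$. Summing over $w<j\le n_0$, we get
$$AI_{n_0}\ge\big(\tfrac c2(1-y)^2+o(1)\big)a. \tag{5}$$

For the second law, allow jumps only at those $n\in(s,n_0]$ with $h_n>0$. After a jump, $Y$ stays at 1 until the rule stops. On every path, let $Y$ drop to 0 one step after the rule has stopped. This is a supermartingale.

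Comparison with the stopping time $\tau+1$ gives $\mathsf E[g_\tau-c\tau]\le\rho$. After a jump at time $n$, we have $g_\tau-c\tau=Ah_n-cn$. Without a jump, this quantity is $A/(n_0+1)-cn_0$. Thus
$$\vartheta\Big(AI_{n_0}+\frac A{n_0+1}\Big)-cn_0\le\rho .$$
Divide by $a$ and use (5). In the limit, $c(1-y)^2/2\le c-1$. By the monotonicity of both sides of (2), this contradicts $\rho<\rho^\star$.

*Last statement.* Let $n_j=2^{4^j}$, and let $S$ be independent of $H$ with $P(S=n_j)=0.9\cdot10^{-j}$ for $j\ge0$. In a first model, $Y_n=1$ for $n<S$ and $Y_n=1/(n+1)$ for $n\ge S$. In a second model, replace $S$ by $S^2$. Both models satisfy A1 and A2.

Take $A=2n_j$ and put $\varepsilon_j=10^{-j}n_j$. In either model, waiting for the drop and then sampling until time $\sqrt A$ costs $O(\sqrt{n_j})=o(\varepsilon_j)$ on $\{S<n_j\}$. Let $\omega$ be the stopping time of the rule on the path $Y\equiv1$.

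In the second model, giving up at time $n_{j-1}^2$ shows that $J^\star\le(2+o(1))\varepsilon_j$. The rule pays at least $10^{-j}\mathsf E\min\{\omega+A,n_j^2\}$. If it is AO there, then $\omega/n_j\to0$ in probability.

It then pays at least $(2-o(1))\varepsilon_j$ in the first model. Giving up at time $n_j$ costs only $(1.2+o(1))\varepsilon_j$ there, so the rule is not AO. ∎

## 5. Examples

### 5.1. A Rarely Active Source

This example satisfies all assumptions of [1] and has proportional coefficients. We show that our rules are AO, whereas $J(\tau^\circ)/J^\star$ grows at least like $a^{1/3}$.

Take two equiprobable hypotheses, $\lambda_m=\mu_m=a^2$, and an independent $q$ that is uniform on $(0,1)$. Given $(H,q)$, the samples $X_n\in\{0,\pm1\}$ are iid and nonzero with probability $q$. A nonzero sample is positive with probability $2/3$ under the first hypothesis and $1/3$ under the second. The parameter is
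$$\Theta=\psi(1/q),\qquad\psi(x)=x^{1/2}\Lambda(x)^{-5/4},\qquad\Lambda(x)=3+\log x,\qquad x\ge1 .$$
We have $\psi'>0$, and $\psi(x)/x$ decreases. This and a direct integration give
$$|\psi(x')-\psi(x)|\le\psi(x)\,|x'/x-1|,\qquad\mathsf E[\Theta^2;q<1/x]=\tfrac23\Lambda(x)^{-3/2}. \tag{6}$$

The prior variance is finite, and the three sample probabilities are positive and smooth in the parameter. The Fisher information and all Kullback–Leibler divergences between the hypotheses are positive and finite. Hence the six assumptions of [1] hold.

The posterior odds are $2^{\sum_kX_k}$, which gives A2. The posterior of $q$ is a beta distribution that does not depend on $H$. The delta method gives A1 with $V=\psi'(1/q)^2(1-q)/q^3$. It applies to the variance because $\psi$ is Lipschitz and the posterior fourth central moment of $1/q$ is $O(n^{-2})$.

*Failure of $\tau^\circ$.* Put $k=n+1$. With probability $1/k$, the first $n$ samples vanish. The hypotheses are then equally likely, and $q$ has posterior density $k(1-q)^{k-1}$.

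For large $k$, this density gives mass at least $1/4$ to $\{q>1/k\}$ and is at least $k/2$ on $(0,k^{-2})$. Also, $\psi(k^2)\ge2\psi(k)$. Write the posterior variance as the mean of $((\Theta-\Theta')^+)^2$ for two independent posterior draws. By (6), it is at least $C_0k\Lambda(k)^{-3/2}$. After decreasing $C_0>0$, this holds for all $k\ge1$.

Thus $g_n>n+1$ on this path as long as $\Lambda(k)<(C_0a^2/2)^{2/3}$. Summing $1/k$ over this range gives, for some $C_1>0$ and all large $a$,
$$J(\tau^\circ)\ge\mathsf E\tau^\circ\ge C_1a^{4/3}.$$

*Verification of (U).* Let $b=Ra$ and $n_b=\lceil\exp(b^{2/3})\rceil$. Let $S$ be the time of the first nonzero sample, and let $S_i$ be the additional time needed for $i$ further nonzero samples. Use the following policy.

- If $S>n_b$, stop at $n_b$, decide arbitrarily and estimate 0.
- Otherwise, put $j=\lceil b\Lambda(S)^{-5/4}\rceil$ and stop at $S+S_j$. Decide by a majority of the last $j$ signs and estimate $\psi(S_j/j)$.

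In the second case, $b^{1/6}/2\le j\le2b\Lambda(S)^{-5/4}$ for large $b$. Hoeffding's inequality and $P(S>n_b)=1/(n_b+1)$ show that the error probability is $o(a^{-2})$.

By (6), the first case contributes at most
$$\tfrac23\Lambda(\sqrt{n_b})^{-3/2}+e^{-\sqrt{n_b}}\,\mathsf E\Theta^2=O(1/b)$$
to the mean-squared error. In the second case, (6) bounds the conditional mean-squared error given $(q,S)$ by $\Theta^2/j$. As $\Lambda^{5/4}$ is concave and $\mathsf E[S\mid q]=1/q$, this case contributes at most
$$\frac1b\int_0^1\frac{dq}{q\,\Lambda(1/q)^{5/4}}=O(1/b).$$
Therefore $\limsup\mathsf Eg_\sigma/a=O(1/R)$.

The first stage has mean length $O(b^{2/3})=o(a)$. The length of the second stage, divided by $b$, is at most $2\Lambda(S)^{-5/4}\sup_iS_i/i$. Given $q$, the two random factors are independent. Doob's inequality for reverse martingales and a split at $S=q^{-1/2}$ give
$$\mathsf E\big[\sup_iS_i/i\mid q\big]\le3/q,\qquad\mathsf E[\Lambda(S)^{-5/4}\mid q]\le\sqrt q+(\Lambda(1/q)/2)^{-5/4}.$$
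The product of these bounds is integrable, which proves (U). By Theorem 2,
$$J(\tau_{\rm r})\sim J(\tau_{\rm d})\sim J^\star\sim2a\,\mathsf E\sqrt V .$$

### 5.2. Dominant Detection Costs

This example shows why admissibility treats the two kinds of cost differently. Each sample consists of two independent parts. The first is a sign that is positive with probability $2/3$ or $1/3$, according to the hypothesis. The second is a standard normal $\Theta$ plus standard normal noise. Take $\lambda_m=e^a$ and $\mu_m=a$.

Then $z=N=3/\log2$, and (U) holds with $\sigma=\lceil Ra\rceil$ for large $R$. So both of our rules are AO.

A single sample at most halves a posterior probability. Hence $g_n\ge ng_{n-1}/(2n+2)$, and so $g_{\tau^\circ}\ge(\tau^\circ-1)/2$. By (7) in Appendix B, $\liminf\tau^\circ/a\ge N$. Fatou's lemma gives $\liminf J(\tau^\circ)/J^\star\ge3/2$.

### 5.3. Joint Symbol Decoding and Noise Power Estimation

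As in [1], let $X_n=\zeta_H+\text{noise}$, where the symbols $\zeta_m\in\mathbb C$ have minimum distance $\Delta>0$. The noise is white circular Gaussian with power $\Theta$, which has an inverse gamma prior with shape $\varsigma$ and scale $b_0$. The treatment in [1] requires $\varsigma>2$. We show that both rules are AO for every $\varsigma>1$ and every regime allowed by A3.

With $G_{m,n}=b_0+\sum_{k\le n}|X_k-\zeta_m|^2$, conjugacy gives, for $n\ge1$,
$$p_{m,n}\propto\pi_mG_{m,n}^{-\varsigma-n},\qquad v_{m,n}=\frac{G_{m,n}^2}{(\varsigma+n-1)^2(\varsigma+n-2)} .$$
Hence A1 and A2 hold, as limits, with $V=\Theta^2$ and $K_i=\log(1+|\zeta_i-\zeta_H|^2/\Theta)$.

To verify (U), use a two-stage scheme in the manner of Stein [9]. Put $b=\lceil Ra\rceil$ and take $b+1$ samples. Their sum of squared deviations is $\Gamma\Theta$, where $\Gamma\sim\mathrm{Gamma}(b,1)$ is independent of $\Theta$. Then take $\lceil\Gamma\Theta\rceil+1$ new samples. Select the symbol nearest to their mean, and estimate $\Theta$ by their sample variance.

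The error probability is at most $\mathsf Ee^{-\Gamma\Delta^2/4}=(1+\Delta^2/4)^{-b}$, and the mean-squared error is at most $\mathsf E\Theta/(b-1)$. Since $\mathsf E\Theta<\infty$ and $\Gamma/b$ is bounded in $L^2$, the run-length divided by $a$ is uniformly integrable. Large $R$ gives (U).

## 6. Conclusions

Asymptotic optimality and a guarantee for every model can be obtained together, with constant extra work per sample. Among plug-in rules, the best possible factor is 2 with randomization and $2.0344\ldots$ without it.

When the pathwise bound is unattainable, or when wrong decisions are too cheap for A3 to hold, we obtain only these factors. Theorem 3 shows that the first restriction cannot simply be dropped. Corollary 1 is an existence result, and computing its coefficients efficiently is left for future work.

## Appendix A. Proof of Lemma 1

(a) Let $\eta=\sigma\vee\nu$, which is finite. For $n\ge\eta$, put $R_n=(r-Q_{n-1})g_n$ if $T>n$, and $R_n=0$ otherwise. On $\{\eta\le n<T\}$, we have $g_n>0$ because $Q_n<r$, and $g_n<\infty$ by (1). On this event,
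$$\mathsf E[R_{n+1}\mid\mathcal F_n]\le(r-Q_n)g_n=R_n-1 .$$
Summing over $n$ and using (1), we obtain
$$\mathsf E(T-\eta)^+\le\mathsf ER_\eta\le r\,\mathsf E[g_\eta;T\ge\sigma]\le r\,\mathsf E[g_\sigma;T\ge\sigma].$$
The claim follows from $T\le\eta+(T-\eta)^+$ and $\mathsf E[g_T;T\ge\sigma]\le\mathsf E[g_\sigma;T\ge\sigma]$.

(b) The event $F_k=\{\xi\le k\le T,\ k<\sigma\}$ belongs to $\mathcal F_k$. By the conditional form of (1), $\mathsf E[g_T\cdot(1/g_k);F_k]\le P(F_k)$. Summing over $k$ proves the claim. ∎

## Appendix B. Proof of Lemma 2

Nonnegative supermartingales are absorbed at zero. By A1 and A2, we may therefore fix a path on which $\inf_np_{H,n}>0$, all $v_{H,n}$ are positive, and $p_{i,n}>0$ for all $n$ whenever $K_i<\infty$. Three facts follow from A1–A3.

- For $m\ne H$, we have $\inf_nd_{m,n}/a\ge\lambda_H\inf_np_{H,n}/a\to\infty$.
- For $x>0$, we have $\min_{n\le xa}e_{H,n}/a\to W/x$. Also, $e_{H,n}/a\to W/x$ whenever $n/a\to x$.
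- For $0<x<L$, some $i\ne H$ has $\ell_i>xK_i$, so $\min_{n\le xa}d_{H,n}/a\to\infty$. For $x>L$, we have $\sup_{n\ge xa}d_{H,n}\to0$.

Put $\varphi(x)=\infty$ for $x<L$ and $\varphi(x)=W/x$ for $x\ge L$. The three facts imply that
$$n/a\to x\in[0,\infty)\quad\Longrightarrow\quad\liminf g_n/a\ge\varphi(x). \tag{7}$$
They also imply that $g_{\lceil xa\rceil}/a\to W/x$ locally uniformly in $x>L$.

(a) The function $x+\varphi(x)$ has the unique minimizer $N$, with minimum $z$. The claim follows from (7) by passing to subsequences.

(b) For $x<N$, we have $\varphi(x)>x$, so eventually no $n\le xa$ is admissible. For $x>N$, the time $\lceil xa\rceil$ is eventually admissible, since $W/x^2<1$. Hence $t/a\to N$.

Now take any admissible times with $n/a\to N$. If $N=0$, then $Z_n\le2n+1=o(a)$. If $N>0$, the first fact shows that admissibility is eventually witnessed by $m=H$. Then $g_n\le1+e_{H,n}$, and $e_{H,n}/a\to W/N$. Together with (a), this gives $Z_n/a\to z$ in both cases.

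(c) For either rule, (7) gives
$$\liminf\nu/a\ge\inf_x\{\rho x+\kappa\varphi(x)\}\ge\max\{\rho L,\,2\sqrt{\rho\kappa W}\}. \tag{8}$$
For the randomized rule, the right side is $2N$, which exceeds $N$.

(d) Pass to a subsequence with $\nu/a\to w\in(0,\infty]$. If $w>N$, then eventually $\tau_{\rm d}=t<\nu$, and the claim follows from (b).

Otherwise, (8) gives $L<w\le N$. Hence $N=\sqrt W$ and $w\ge yN$. For $x>N$, the time $n=\lceil xa\rceil$ is eventually admissible, and
$$g_n/a\to N^2/x,\qquad Q_n\to\frac{x^2-w^2}{2N^2}.$$
The inequality $(1-cQ_n)g_n\le c\nu$ therefore holds eventually if
$$c\Big(xw+\frac{x^2-w^2}2\Big)>N^2 .$$
The left side increases strictly in $x$. At $x=N$, by (2), it equals
$$cN^2\Big(1-\frac{(1-w/N)^2}2\Big)\ge cN^2\Big(1-\frac{(1-y)^2}2\Big)=N^2 .$$
Thus eventually $\tau_{\rm d}\le\lceil xa\rceil$, for every $x>N$.

For $x$ close to $N$, the limit of $cQ_n$ is below $3/4$, because $c/2<3/4$. So eventually $cQ_{\tau_{\rm d}}\le3/4$, and $\tau_{\rm d}$ is admissible. In particular, $\tau_{\rm d}\ge t$, and hence $\tau_{\rm d}/a\to N$. The argument in (b) gives $Z_{\tau_{\rm d}}/a\to z$. ∎

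## Appendix C. Proof of Lemma 3

Given $H$, generate $Y$ from the prescribed law. Put $Y_\infty=\lim_nY_n$ and
$$\Delta_n=Y_{n-1}-\mathsf E[Y_n\mid H,Y_0,\dots,Y_{n-1}]\ge0 .$$
With independent fair signs $\epsilon_1,\epsilon_2,\dots,\epsilon_\infty$, define
$$\Theta=\sum_{n\ge1}\sqrt{\Delta_n}\,\epsilon_n+\sqrt{Y_\infty}\,\epsilon_\infty,\qquad X_n=(H,Y_n,\epsilon_n).$$
The series converges in $L^2$. Given $H$ and $\mathcal F_n$, the mean of $\Theta$ is the $n$th partial sum, and its variance is
$$\mathsf E\Big[\sum_{k>n}\Delta_k+Y_\infty\,\Big|\,H,\mathcal F_n\Big]=Y_n .$$
For $n\ge1$, the pair $(d_{m,n},e_{m,n})$ equals $(0,AY_n)$ if $m=H$ and $(A,0)$ otherwise. For $n=0$, it equals $(A(1-\pi_m),A\pi_m)$. Hence $g_n=AY_n$ for all $n$. ∎

## References

1. D. Reinhard, M. Fauß, A. M. Zoubir, Asymptotically optimal procedures for sequential joint detection and estimation, arXiv:2105.04828.
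2. D. Reinhard, M. Fauß, A. M. Zoubir, Bayesian sequential joint detection and estimation under multiple hypotheses, arXiv:2003.12405.
3. D. Reinhard, A. M. Zoubir, (Sequential) joint detection and estimation: Classic results and new directions, arXiv:2608.26278.
4. P. J. Bickel, J. A. Yahav, Asymptotically optimal Bayes and minimax procedures in sequential estimation, *Ann. Math. Statist.* 39 (1968) 442–456.
5. M. Woodroofe, A.P.O. rules are asymptotically non deficient for estimation with squared error loss, *Z. Wahrsch. verw. Gebiete* 58 (1981) 331–341.
6. M. Ma, C. Tzamos, Buying information for stochastic optimization, *Proc. 40th International Conference on Machine Learning*, 2023.
7. M. Purohit, Z. Svitkina, R. Kumar, Improving online algorithms via ML predictions, *Advances in Neural Information Processing Systems* 31, 2018.
8. R. Carr, S. Vempala, Randomized metarounding, *Random Structures & Algorithms* 20 (2002) 343–352.
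9. C. Stein, A two-sample test for a linear hypothesis whose power is independent of the variance, *Ann. Math. Statist.* 16 (1945) 243–258.
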